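# A Tight Depth–Memory Law for Linear RNNs on Worst-Case Pathfinder

Claude

*Autonomous unpublished manuscript*

## Abstract

Tracing paths in a flattened image is the task that established linear RNNs as long-range models. We determine how much memory it requires when the image is arbitrary. We consider stacks of $D$ bidirectional linear RNN layers with non-expansive, input-independent transitions, finite precision, and unrestricted position-wise functions. For every fixed $D$, we show that on square images with $L$ pixels

$$\Theta\big(L^{\frac12+\frac1{2D}}\big)$$

bits of state per layer are necessary and sufficient. With asymptotically less, accuracy on an explicit distribution of images tends to chance. One bidirectional nonlinear RNN layer needs only $O(\sqrt L)$ bits. Thus linear recurrence has a polynomial cost at every constant depth, and each additional layer reduces it polynomially. The lower bound uses no complexity assumption. We also determine the effect of interleaved local attention, and prove a lower bound of $\Omega(L^{1/2+1/(4D)})$ for input-dependent diagonal transitions, as in Mamba. For input-independent transitions, the same method shows that ListOps expressions of height $D+1$ need $\tilde\Theta(L^{1/D})$ bits.

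## 1 Introduction

State space models became prominent when S4 [GGR22] solved Path-X, the longest task of Long Range Arena [TDA+21]. The task, derived from Pathfinder [LKV+18], asks whether two markers in a flattened image are joined by a path. Gupta, Mehta and Berant [GMB22] showed that plain diagonal linear RNNs (DLRs) perform comparably. To test the limits of these models, they introduced two tagging tasks, Pathfinder-Segmentation and ListOps-SubTrees, and observed that performance falls as images grow and expressions get taller. This raises a basic question: how must depth and state size scale on such tasks, and can one replace the other?

Existing theory does not answer it. Circuit arguments [MPS24] rely on unproved separations and give no trade-off between the two resources. The depth needed by diagonal models to track a group has been characterized [SKRC26], but that result concerns which groups can be tracked at all. Unconditional memory bounds are known for copying and retrieval [JBKM24, BHBK24]. Closest to our work, [ZLWS26] represent a block of tokens by its affine action on the state and derive multi-layer bounds for function composition.

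For path tracing, arguments that cut the input into a bounded number of pieces stop at $O(\sqrt L)$ bits. Everything that matters about a horizontal strip of the image fits in that many bits, and a nonlinear RNN can maintain this summary as it reads.

In this work we go past that limit. The state of a linear RNN is a *sum*, so two parties holding *interleaved* pieces of a block can each report their share of it in one short message. We apply this observation at $D$ scales, one per layer. Each scale presents the network with many instances of set intersection, whose inputs are the answers from the scale below. The messages may be longer in total than the image, so counting bits is not enough. We instead bound what they reveal about the answers, and show that this grows by only a constant factor per scale.

The analysis of one intersection instance is that of [BJKS04]. Our induction is in the spirit of round elimination [MNSW98] and of two-party bounds for AND–OR trees [JKR09, LS10], but here the two parties change at every level. Drawing formulas as pictures goes back to [MP69] and, for narrow grids, to [BLMS98]. The upper bound uses the classical merging of boundary summaries [NS80].

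Our main contribution is a matching pair of bounds for worst-case Pathfinder at every fixed depth, with or without local attention (Theorem 1). It gives a strict depth hierarchy on a single natural task. We also obtain a bound for selective models and a nearly tight law for ListOps (Theorem 2).

## 2 Method

We first define the models. We then turn any such model into a communication protocol and describe a function that these protocols cannot evaluate. Logarithms are base 2, and $L\ge 2^{10}$ throughout.

### 2.1 Linear RNN Stacks

A *stack* with depth $D$, state size $S$ and window $W\ge0$ maps tokens $w_0,\dots,w_{L-1}$ to labels. It starts from

$$h^0_k=\phi_0\big(k,(w_j)_{|j-k|\le W}\big).$$

In layer $\ell=1,\dots,D$, the activation $h^{\ell-1}_k$ determines inputs $u_k,u'_k\in\mathbb C^S$. Starting from zero states, the layer computes

$$x_k=A_kx_{k-1}+u_k,\qquad x'_k=A'_kx'_{k+1}+u'_k, \tag{1}$$

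$$h^\ell_k=\phi_\ell\big(k,(h^{\ell-1}_j,x_j,x'_j)_{|j-k|\le W}\big). \tag{2}$$

The label at position $k$ is $h^D_k$. The functions $\phi_\ell$ and the size of the activations are unrestricted. With $W=0$ this covers positional embeddings, residual connections, layer normalization and feed-forward networks of any size. With $W>0$ it also covers any local attention or convolution blocks of total reach $W$ between consecutive recurrences.

**Transitions.** Each layer has its own matrices $A_k,A'_k$, all of spectral norm at most 1. In an *input-independent* stack they are fixed in advance, but may be dense and vary with $k$. In a *selective* stack they are diagonal and may be arbitrary functions of $h^{\ell-1}_k$, as in Mamba [GD23].

**Precision.** One exact real number can store a whole image, so precision must be limited. Fix an integer $p\ge\log L$. We require all entries of $u_k,u'_k$ to have modulus at most $2^p$. A *run* is an execution in which the states are computed by Equation 1 and then perturbed by at most $2^{-p}$ per entry before use in Equation 2. The stack is *correct* at a position if every run gives the right label there. Its *memory* is $Sp$.

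For example, suppose that a network's Lipschitz constants, activations and inverse output margin are at most $K$. Its correct answers are then correct in this sense for $p=O(D\log(KLS))$.

**Comparison with DLR.** A bidirectional DLR layer with $H$ channels and $N$ eigenvalues [GMB22] is input-independent, with $S=HN$ and $W=0$. Mean pooling at the output counts as one more layer.

### 2.2 Stacks are Tree Protocols

Fix integers $R,\kappa,n\ge1$. Take an ordered tree with leaves at level 0 and root at level $R$, in which every internal node has $2\kappa$ children. Each leaf holds $n$ input bits.

A *$b$-bit tree protocol* produces transcripts $T_0,T_1,\dots,T_R$, where $T_0$ is empty. To form $T_\ell$, every node of level $\ell$ appends two messages to $T_{\ell-1}$, of total length $b$:

- the first depends only on $T_{\ell-1}$ and the bits below the node's odd-numbered children;
- the second depends only on $T_{\ell-1}$ and the bits below its even-numbered children.

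A *layout* encodes the input bits as a sequence of $L$ tokens. It assigns disjoint intervals to the leaves, in order, with at least $2(D+1)W$ positions between consecutive intervals. The tokens in a leaf's interval depend only on that leaf's bits, and all other tokens are fixed. A *readout position* is one more than $(D+1)W$ positions past the last interval.

**Proposition 1.** *Consider a stack with $S\le L$. Let $R=D$ if it is input-independent, and $R=2D$ if it is selective. For every layout there is a $64Sp$-bit tree protocol, and a choice of one run for each input, such that the labels at all readout positions are functions of $T_R$.*

The proof is in §A.1.

### 2.3 Tree Protocols Cannot Evaluate Nested Intersections

For $z\in\{0,1\}^{2m}$ define

$$\mathrm{INT}(z)=\bigvee_{i=1}^m (z_{2i-1}\wedge z_{2i}).$$

Give every non-root node $n$ values, one in each of $n$ *lanes*. The values of a leaf are its bits. The value of an internal node in a lane is INT of its children's values in that lane. The root has a single value $V$, namely INT of all $\kappa n$ pairs supplied by its children. We also allow the values at any prescribed set of internal levels to be complemented.

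**Hard distribution.** Let $\mu_0$ generate $m$ pairs independently, as follows. A fair coin $\sigma_i$ picks one member of pair $i$. That member is a uniform bit and the other is 0. Let $\mu_1$ draw from $\mu_0$ and then overwrite a uniformly chosen pair by $(1,1)$. Thus $\mathrm{INT}=v$ under $\mu_v$.

To *expand* a value $v$, draw its children's values from $\mu_v$, or from $\mu_{1-v}$ at a complemented level. Then expand those values independently. The hard distribution is the expansion of a uniform root value.

**Proposition 2.** *Under the hard distribution, every $b$-bit tree protocol satisfies*

$$I(V;T_R)\le 96^R\,\frac{b}{\kappa n}.$$

The proof is in §A.2. The factor $n$ in the denominator is essential, because it charges the network for every lane at once.

By Fano's inequality, guessing a uniform bit with probability $\frac12+\epsilon$ requires at least $\epsilon^2$ bits of information. The two propositions therefore give, at every readout position,

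$$\Pr[\text{every run outputs }V]\ \le\ \frac12+\sqrt{\frac{64\cdot96^R\,Sp}{\kappa n}}. \tag{3}$$

## 3 Results

### 3.1 Higher-order Tasks

We study worst-case versions of the two tasks of [GMB22].

**Pathfinder-Segmentation.** The input is an image with $M$ columns and $L/M$ rows, flattened row by row. Each pixel is blank, ink or a marker. Non-blank pixels are adjacent if they share a side. A pixel has label 1 if it lies in a connected component containing at least two markers, and label 0 otherwise.

**ListOps-SubTrees.** The input is a bracketed expression over the digits $0,\dots,9$ and the operators `MAX`, `MIN`, `MED` and `SM` (sum modulo 10), padded to length $L$. Each closing bracket must be labelled with the value of its sub-expression. The *height* is the maximum nesting depth of operators.

### 3.2 Results on Pathfinder-Segmentation

For $W\le L$, let

$$\rho=\frac{L}{\max(W,M)}.$$

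Without local attention, $\rho$ is the number of rows.

**Theorem 1.** *There is an absolute constant $C$ for which the following hold.*

*(a) Suppose $M\ge10D$ and $\rho\ge C^D$. There is a distribution on images with two markers under which all pixels in the bottom half share one uniformly random label. This label says whether the markers are connected. Every input-independent stack of depth $D$ and window $W$ is correct at any given such pixel with probability at most*

$$\frac12+\sqrt{\frac{C^D\,Sp}{M\rho^{1/D}}}.$$

*(b) Under the same assumptions, (a) holds for selective stacks with $\rho^{1/(2D)}$ in place of $\rho^{1/D}$.*

*(c) For every $D$, there is an input-independent stack of depth $D$ and window $W$, with*

$$S\le\big\lceil 96\,M\rho^{1/D}/p\big\rceil,$$

*that is correct at every pixel of every image. Its transitions are real and diagonal.*

Parts (a) and (b) are proved in §A.3, and part (c) in §A.4. The lower bounds include the last position, so they also apply to the classification form of Pathfinder.

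**Corollary 1.** *Consider square images, with $W\le\sqrt L$ and $\log L\le p\le\sqrt L$. For fixed $D$, the least memory with which an input-independent stack solves Pathfinder-Segmentation is $\Theta(L^{1/2+1/(2D)})$. Selective stacks need $\Omega(L^{1/2+1/(4D)})$.*

*Proof.* Put $M=\rho=\sqrt L$ in Theorem 1. ∎

| Layers | 1 | 2 | 3 | 6 |
|---|---|---|---|---|
| Memory | $L$ | $L^{3/4}$ | $L^{2/3}$ | $L^{7/12}$ |

*Table 1: Necessary and sufficient memory for input-independent stacks in Corollary 1, up to constant factors.*

**The cost of linearity.** One bidirectional nonlinear RNN layer solves the task with $O(M)$ bits (§A.4). Hence the factor $\rho^{1/D}$ is due to the linear recurrence. Larger feed-forward layers, dense transitions and complex eigenvalues cannot remove it.

**Local attention.** At fixed depth, windows that span a constant number of rows change the memory requirement of input-independent stacks by at most a constant factor. Beyond that, within the range of Theorem 1(a), multiplying the window by $t$ divides the requirement by $\Theta(t^{1/D})$.

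**Growing depth.** In the setting of Corollary 1, suppose the memory is $\sqrt L\,\mathrm{polylog}(L)$. Part (c) shows that $O(\log L/\log\log L)$ layers suffice. Parts (a) and (b) force $\log L=O(D^2+D\log\log L)$. So $\Omega(\sqrt{\log L})$ layers are necessary, even for selective stacks.

**Scope.** The hard images are constructed adversarially and do not come from the benchmark's generator. The models trained on this task in [GMB22] have $Sp>L$, so the theorem does not account for their measured errors. The upper bound uses wide position-wise functions, which are computable in polynomial time.

### 3.3 Results on ListOps-SubTrees

**Theorem 2.** *Let $W=0$. There is an absolute constant $C$ for which the following hold.*

*(a) If $L\ge C^D$, there is a distribution on expressions of height $D+1$, using only `MAX`, `MIN`, 0 and 1, on which every input-independent stack of depth $D$ is correct at the final bracket with probability at most*

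$$\frac12+\sqrt{\frac{C^D\,Sp}{L^{1/D}}}.$$

*(b) For every $h\ge1$, some input-independent stack of depth $D$ with $S\le\lceil ChL^{1/D}\log L/p\rceil$ is correct on all expressions of height at most $h$.*

The proof is in §A.5. The errors reported in [GMB22] were concentrated on `SM`. Theorem 2 shows that `MAX` and `MIN` alone force polynomial memory once the height exceeds the number of layers.

## 4 Conclusion

We determined, at every fixed depth, the memory that finite-precision linear RNNs with input-independent transitions need for worst-case path tracing. Without local attention, it is the width of the image times the $D$-th root of its height.

Two gaps remain. For selective stacks on square images, the exponent lies between $\frac12+\frac1{4D}$ and $\frac12+\frac1{2D}$. At memory $\sqrt L\,\mathrm{polylog}(L)$, the required depth lies between order $\sqrt{\log L}$ and order $\log L/\log\log L$. Our method does not cover transitions that are both input-dependent and non-diagonal.

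## A Supplemental Material

### A.1 Proof of Proposition 1

The *span* of a node is the smallest interval containing the intervals of its leaves. Its *$\ell$-zone* is the span extended by $(\ell+1)W$ positions on each side, within the sequence. For $\ell\le D$, distinct nodes of one level have disjoint $\ell$-zones, and no zone contains a readout position.

We construct the protocol and the run together. Let $j=\ell$ in the input-independent case and $j=2\ell$ in the selective case. We maintain the following invariant after layer $\ell$.

> If $k$ lies in the $\ell$-zone of a level-$j$ node $X$, then $h_k^\ell$ is a function of $T_j$ and the bits below $X$. At all other positions, $h_k^\ell$ is a function of $T_j$.

The invariant holds for $\ell=0$. For $\ell=D$ it gives the proposition. We assume it for $\ell<D$ and treat layer $\ell+1$. Below, "zone" means $\ell$-zone, and "public" means determined by the transcript so far. We describe the forward recurrence. The backward one is its mirror image and is handled in the same rounds.

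Announced numbers have their real and imaginary parts rounded toward zero to multiples of $\eta=2^{-5p}$.

**Input-independent transitions.** Write $A_{k\leftarrow i}=A_k\cdots A_{i+1}$, so that

$$x_k=\sum_{i\le k}A_{k\leftarrow i}\,u_i .$$

Let $X$ be a node of level $j+1$, and let $e$ be the right end of its zone. Define

$$\alpha_X=\sum_{i\,\in\,\text{zones of odd children of }X}A_{e\leftarrow i}\,u_i ,$$

and define $\beta_X$ in the same way from the even children. By the invariant, the rounded vectors $\alpha_X,\beta_X$ are legal messages for $X$.

Each term of $x_k$ is of one of three kinds.

1. Position $i$ lies in no level-$j$ zone. Then the term is public.
2. Position $i$ lies in the zone of a child of a node $X$ whose zone contains $k$. Then the term is determined by $T_j$ and the bits below $X$.
3. Position $i$ lies in the zone of a child of a node $X$ whose zone ends at some $e<k$. For each such $X$, these terms sum to $A_{k\leftarrow e}(\alpha_X+\beta_X)$.

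In the run, we use the rounded vectors for the terms of the third kind. There are at most $2L$ of these vectors and the transitions are non-expansive. The resulting error is at most $2L\sqrt{2S}\,\eta\le2^{-p}$, since $S\le L\le 2^p$.

The perturbed state is public outside the level-$(j+1)$ zones. Inside the zone of $X$, it depends only on $T_{j+1}$ and the bits below $X$. Equation 2 extends each zone by $W$, which restores the invariant.

**Selective transitions.** We treat each coordinate separately and use two levels. Passing through the zone of a level-$(j+1)$ node $X$ maps the state $z$ to $a_Xz+c_X$. Both coefficients are determined by $T_j$ and the bits below $X$.

Scalars commute, so $a_X$ is the product of three factors: a public one, the product of the transitions in the odd children's zones, and the corresponding product for the even children. Node $X$ announces the last two. This gives a public number $\tilde a_X$ with

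$$|\tilde a_X|\le1,\qquad|\tilde a_X-a_X|\le3\eta.$$

Modify the recurrence so that the state passed on from this zone is $\tilde a_Xz+c_X$. Inside the zone, continue to compute states from the entering state with the true transitions. True states have modulus at most $L2^p$ and there are at most $L$ zones. The modification therefore changes every state by at most $3\eta L^22^p$.

Regard each level-$(j+1)$ zone as one step of the modified recurrence, with input $c_X$. All its transitions are now public. We can thus apply the previous construction at level $j+2$: each node announces the contributions of its odd children and of its even children to the state leaving its zone.

The resulting states are public outside the level-$(j+2)$ zones. Inside such a zone, they depend only on $T_{j+2}$ and the bits below its node. The total error is at most

$$3\eta L^22^p+2L\sqrt{2S}\,\eta\le2^{-p}.$$

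Equation 2 again restores the invariant.

**Message length.** Every announced real number has modulus at most $L\sqrt S\,2^p\le2^{2.5p}$, so it takes at most $8p$ bits. A node announces two vectors in $\mathbb C^S$ for each direction. The total is $64Sp$ bits. ∎

### A.2 Proof of Proposition 2

For distributions $P,Q$ on a finite set, let

$$d^2(P,Q)=\tfrac12\big\|\sqrt P-\sqrt Q\big\|_2^2=1-\sum_t\sqrt{P(t)Q(t)}.$$

The Hellinger distance $d$ is a metric, and $d^2$ is jointly convex. If $B$ is a uniform bit and $T$ has law $P$ or $Q$ according to $B$, then

$$d^2(P,Q)\le I(B;T)\le3\,d^2(P,Q). \tag{4}$$

The first inequality is from [Lin91]; see also [BJKS04]. For the second, bounding relative entropy by $\chi^2$ divergence gives

$$I(B;T)\ln2\le\sum_t\frac{(P(t)-Q(t))^2}{2(P(t)+Q(t))}\le2\,d^2(P,Q).$$

Call a channel from $z\in\{0,1\}^{2m}$ to $T$ *rectangular* if

$$\Pr[T=t\mid z]=f_t(z_{\rm odd})\,g_t(z_{\rm even})$$

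for some nonnegative functions $f_t,g_t$. The following claim is the argument of [BJKS04], stated in the linear form that our induction needs.

**Claim 1.** *Let $B$ be a uniform bit, let $Z\sim\mu_B$, and let $T$ be the output of a rectangular channel on $Z$. Then*

$$I(B;T)\le\frac{24}{m}\,I(Z;T\mid\sigma,B=0).$$

*Proof.* Fix $i$ and the coins $\sigma_{-i}$. Let $P_{ab}$ be the law of $T$ when pair $i$ equals $(a,b)$ and the other pairs are drawn as in $\mu_0$, given their coins. The bits of those pairs are then independent, so $P_{ab}(t)$ has the form $f'_t(a)g'_t(b)$. It follows that $P_{00}P_{11}=P_{01}P_{10}$ pointwise, and hence

$$d(P_{00},P_{11})=d(P_{01},P_{10}).$$

Put $e_i=d^2(P_{00},P_{10})+d^2(P_{00},P_{01})$. The triangle inequality gives $d^2(P_{00},P_{11})\le2e_i$.

When pair $i$ is also drawn as in $\mu_0$, the law of $T$ is

$$P_*=\tfrac12P_{00}+\tfrac14P_{10}+\tfrac14P_{01}.$$

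Convexity gives $d^2(P_*,P_{00})\le e_i/4$. Therefore

$$d^2(P_*,P_{11})\le\big(\tfrac12+\sqrt2\big)^2e_i\le4e_i.$$

Averaging $P_*$ and $P_{11}$ over $i$ and $\sigma_{-i}$ gives the laws of $T$ under $\mu_0$ and $\mu_1$. Convexity and Equation 4 yield

$$I(B;T)\le\frac{12}{m}\sum_i\mathbb E\,e_i.$$

On the other hand, the pairs are independent given $\sigma$ and $B=0$. By superadditivity of information and Equation 4,

$$I(Z;T\mid\sigma,B=0)\ge\sum_iI(Z_{2i-1},Z_{2i};T\mid\sigma,B=0)\ge\frac12\sum_i\mathbb E\,e_i.$$

Combining the two bounds proves the claim. ∎

For $\ell<R$, there are $G_\ell=n(2\kappa)^{R-\ell}$ values at level $\ell$. Call a distribution on these values *simple* if they are independent and each is either constant or uniform. The next claim holds for all simple distributions, which is what allows the induction to proceed.

**Claim 2.** *Let $\ell<R$. Draw the level-$\ell$ values $U=(U_g)_{g\le G_\ell}$ from any simple distribution and expand them. Then*

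$$I(U;T_\ell)\le\delta_\ell\,G_\ell,\qquad\text{where }\ \delta_\ell=(96^\ell-1)\frac b{\kappa n}.$$

*Proof.* For $\ell=0$ the transcript is empty. Let $\ell\ge1$. Complementing values preserves simplicity, so we may assume that level $\ell$ is not complemented.

Let $Z_g$ be the $2\kappa$ child values drawn when expanding $U_g$. Let $Y_g$ consist of $U_g$, the coins $\sigma$ used in this draw, and the index of the overwritten pair if there is one. The pairs $(Z_g,Y_g)$ are independent across $g$.

*Information about the children.* Conditional on any value of $Y=(Y_g)_g$, the vector $Z=(Z_g)_g$ has a simple distribution. The induction hypothesis bounds the information that $T_{\ell-1}$ gives about it. Level $\ell$ has $G_\ell/n$ nodes, each of which adds $b$ bits. Hence

$$I(Z;T_\ell\mid Y)\le\big(2\kappa\,\delta_{\ell-1}+b/n\big)\,G_\ell. \tag{5}$$

*Rectangularity.* Give Alice all input bits below odd children of level-$\ell$ nodes, and give Bob the rest. Every node of level less than $\ell$ lies wholly on one side. So every message in $T_\ell$ is computed by one party from that party's bits and the earlier messages. Each event $\{T_\ell=t\}$ is therefore a product of a set of Alice's inputs and a set of Bob's inputs.

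Fix $g$ and let $E_g=(Z_{<g},Y_{\ne g})$, which is independent of $(Z_g,Y_g)$. Given $E_g$, all child values outside $Z_g$ are mutually independent, and all further expansions are independent. Given also $Z_g$, Alice's and Bob's inputs are thus independent of each other and of $Y_g$. The law of Alice's input depends on $Z_g$ only through its odd entries, and the law of Bob's only through its even entries. For each value of $E_g$, the channel from $Z_g$ to $T_\ell$ is therefore rectangular.

*Information about the parents.* If $U_g$ is uniform, it is 0 with probability $\frac12$. Claim 1 then gives

$$I(U_g;T_\ell\mid E_g)\le\frac{48}\kappa\,I(Z_g;T_\ell\mid Y_g,E_g)=\frac{48}\kappa\,I(Z_g;T_\ell\mid Y,Z_{<g}).$$

If $U_g$ is constant, this inequality is trivial. Moreover, $U_{<g}$ is a function of $E_g$, and $E_g$ is independent of $U_g$. So

$$I(U_g;T_\ell\mid U_{<g})\le I(U_g;T_\ell,E_g)=I(U_g;T_\ell\mid E_g).$$

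Sum over $g$ and apply the chain rule on both sides. With Equation 5, this gives

$$I(U;T_\ell)\le\frac{48}\kappa\,I(Z;T_\ell\mid Y)\le\Big(96\,\delta_{\ell-1}+\frac{48\,b}{\kappa n}\Big)G_\ell\le\delta_\ell\,G_\ell.\qquad∎$$

To finish the proof of Proposition 2, let $Z$ be the $2\kappa n$ values of the root's children. We may again assume that the root is not complemented. The channel from $Z$ to $T_R$ is rectangular, by the argument above. Given $\sigma$ and $V=0$, the distribution of $Z$ is simple. The root adds $b$ bits to $T_{R-1}$. Claim 1 with $m=\kappa n$, followed by Claim 2, gives

$$I(V;T_R)\le\frac{24}{\kappa n}\big(2\kappa n\,\delta_{R-1}+b\big)\le96^R\frac b{\kappa n}.\qquad∎$$

### A.3 Proof of Theorem 1(a) and (b)

We may assume $S\le L$, since otherwise the stated bounds exceed 1. Let $R=D$ for (a) and $R=2D$ for (b). Put

$$W'=\max(W,M),\qquad r=(D+1)\lceil W'/M\rceil+1.$$

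We draw the function of §2.3, with no complemented levels.

**Gadgets.** A gadget of level $\ell$ occupies $t_\ell$ rows and the columns $-2\ell,\dots,2\ell$. Its first and last rows each contain a single ink pixel, in column 0. These two pixels are its *terminals*.

A level-0 gadget is a vertical line of $t_0=2r+1$ pixels. Its middle pixel is ink if the input bit is 1, and blank otherwise.

In a gadget of level $\ell\ge1$, columns $-2\ell$ and $2\ell$ are ink in every row except the first and last. We call them the left and right *rails*. Between the two terminal rows there are $\kappa$ sections, with one row containing only the rails between consecutive sections. From top to bottom, section $i$ consists of:

1. a row with ink in columns $-2\ell,\dots,0$;
2. the gadget of child $2i-1$;
3. the gadget of child $2i$;
4. a row with ink in columns $0,\dots,2\ell$.

```
. . # . .
# # # . #
# . 1 . #
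# . 2 . #
# . # # #
# . . . #
# # # . #
# . 3 . #
# . 4 . #
# . # # #
. . # . .
```

*Figure 1: A gadget with $\kappa=2$. Each digit stands for a child gadget.*

A child touches the rest of the picture only at its terminals. The top terminal is joined to the left rail, and the bottom terminal to the right rail. Section $i$ joins the two rails exactly when both of its children connect their own terminals. By induction, a gadget connects its terminals exactly when its value is 1.

The heights satisfy

$$t_\ell=\kappa(2t_{\ell-1}+3)+1\le4\kappa\,t_{\ell-1},\qquad t_0\le11DW'/M.$$

**The image.** Choose

$$\kappa=\Big\lfloor\tfrac14\big(\rho/(44D)\big)^{1/R}\Big\rfloor,\qquad n=\Big\lfloor\frac M{4R+2}\Big\rfloor.$$

For $C$ large enough, the assumptions make both at least 1. Then

$$\kappa\ge\frac{\rho^{1/R}}{352},\qquad n\ge\frac M{20D},\qquad t_R\le\frac L{4M}.$$

Fill the first row of the image with ink. Below it, place $n$ gadgets of level $R$ side by side, one per lane, separated by blank columns. Fill all remaining rows with ink. Finally, turn the first and last pixels into markers.

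The markers are connected exactly when some lane connects its terminals, that is, when $V=1$. Every pixel in the bottom half therefore has label $V$.

The $n$ bits of a leaf all appear in one row, which we take as its interval. At least $2r$ rows separate consecutive leaves, and at least $r$ rows separate the last leaf from the bottom half. Since $rM>(D+1)W$, this is a layout in which the bottom half consists of readout positions. Substituting the bounds on $\kappa$ and $n$ into Equation 3 proves (a) and (b). ∎

### A.4 Proof of Theorem 1(c)

Put $q=p-5$, so that $q\ge p/2$.

**Claim 3.** *Cut the sequence into consecutive groups of $G$ positions, the last possibly shorter. Suppose each group has at most $Sq$ bits, each known at a prescribed position. One layer with real diagonal transitions can make these bits known at every position of their group, in every run.*

*Proof.* Let $Q=2^{q+2}$ and $\lambda=Q^{-1/G}$, and use the transition $\lambda I$. Assign each bit of a group its own pair $(c,i)$, where $c$ is a state coordinate and $0\le i<q$. If the bit equals $z$ and is held at offset $o\in\{0,\dots,G-1\}$, its position adds $\lambda^o2^iz$ to coordinate $c$ of the forward input.

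At offset $o$, a coordinate of the forward state then equals

$$\lambda^o\Big(a+\sum_{j\ge1}Q^{-j}a_j\Big).$$

Here the integer $a$ encodes the group's bits for that coordinate at offsets up to $o$. The integer $a_j<2^q$ comes from the $j$-th preceding group, so the sum over $j$ is less than $1/4$. After division by $\lambda^o$, the perturbation is at most $Q2^{-p}=1/8$. Rounding therefore recovers $a$.

The backward recurrence, with $\lambda^{G-1-o}$ in place of $\lambda^o$, recovers the remaining bits. ∎

**Summaries.** A *strip* is a set of consecutive rows. Its *summary* records:

- its first and last rows;
- the partition of their non-blank pixels by connectivity within the strip;
- the number of markers in each of these components, capped at 2.

Disjoint paths in a rectangle cannot cross. The partition is therefore non-crossing in the cyclic order around the boundary. There are at most $4^{2M}$ such partitions, so a summary takes at most $12M$ bits. The summaries of adjacent strips determine the summary of their union: join the components that touch and add their marker counts.

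**The stack.** Cut the image into base strips of $\lfloor\max(W,M)/M\rfloor$ rows. There are $m\le3\rho$ of them. Let $\kappa=\lceil m^{1/D}\rceil\le4\rho^{1/D}$. Each layer merges groups of $\kappa$ consecutive strips.

We maintain that every position knows its own row, and the summaries of the parts of its current strip above and below that row. In particular, it knows the summary of the whole strip.

If $W\ge M$, the function $\phi_0$ sees the entire base strip and establishes this invariant. To perform a merge, the first position of each strip supplies its summary to Claim 3. This takes at most $12\kappa M$ bits per group. If $W<M$, the first layer instead sends the pixels of $\kappa$ rows directly, which takes $2\kappa M$ bits and completes the first merge.

After $D$ layers, the current strip is the whole image. A pixel's own row and its two summaries determine its label. The state size is

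$$\lceil12\kappa M/q\rceil\le\lceil96M\rho^{1/D}/p\rceil.\qquad∎$$

**Nonlinear RNNs.** A nonlinear RNN can store the summary of the completed rows together with the part of the current row read so far. This takes $O(M)$ bits. One such RNN in each direction determines every label, as claimed in §3.2.

### A.5 Proof of Theorem 2

**(a)** We may again assume $S\le L$. Take $n=1$, $R=D$ and

$$\kappa=\big\lfloor\tfrac12(L/3)^{1/D}\big\rfloor\ge L^{1/D}/12,$$

and complement every internal level. Represent the value $v$ of a node by $v$ at even levels and by $1-v$ at odd levels. By De Morgan's laws, an odd level then computes a `MAX` of $\kappa$ binary `MIN`s. An even level computes a `MIN` of $\kappa$ binary `MAX`s.

Above level 1, each binary operator has the same type as the top operators of its two arguments. Merge these three operators into one. The resulting expression has height $D+1$. It has $(2\kappa)^D$ digits and at most $3(2\kappa)^D\le L$ tokens.

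Only the digits depend on the input, so this is a layout, and the final bracket is a readout position. Its label is $V$ or $1-V$, according to the parity of $D$. Equation 3 gives the bound.

**(b)** A substring has at most $h$ unmatched closing brackets, followed by at most $h$ unmatched opening operators. Let its summary list these symbols. For each of the at most $2h+1$ gaps around them, let it also count how many maximal complete sub-expressions in the gap have each value $0,\dots,9$. This takes $O(h\log L)$ bits.

All four operators are symmetric in their arguments. Hence the summaries of two adjacent substrings determine the summary of their concatenation, by matching brackets from the inside out.

Start from single tokens and use Claim 3 to merge $\lceil L^{1/D}\rceil$ substrings per layer. Each position keeps the summary of its current substring and the summary of the part of that substring preceding it. After $D$ layers, it knows the summary of the entire preceding prefix. At a closing bracket, the last unmatched operator and the counts in the last gap determine the label. ∎
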